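# GAUSSIAN PROCESSES, SHATTERED SETS AND GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let \(G_P\) be the Brownian bridge of a law \(P\), indexed by a class \(\mathcal C\) of measurable sets. Durst and Dudley [6] proved that if \(G_P\) is bounded on \(\mathcal C\) for every \(P\), then \(\mathcal C\) is a Vapnik-Chervonenkis class. Here \(P\) ranges only over a directed or undirected graphical model \(\mathcal P\), with \(k\) factors, on a finite product of standard Borel spaces. Let \(D(N)\) be the largest size of a shattered set all of whose points have mass at least \(1/N\) under one law in \(\mathcal P\).

(1) If \(D(N)/N^{1/2}\) is unbounded, then for some purely atomic \(P\in\mathcal P\), \(G_P\) is almost surely unbounded on a countable subclass of \(\mathcal C\). With one coordinate this is the theorem of [6].

(2) If \(D(N)=O(N^{1/2}/(\log N)^\gamma)\) with \(\gamma>k+2\), then \(\mathcal C\) is pregaussian for every \(P\in\mathcal P\). The processes \(G_P\), \(P\in\mathcal P\), are Hölder continuous of a common positive order if and only if \(D(N)=O(N^\alpha)\) for some \(\alpha<1/2\).

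(3) For directed models, \(\mathcal C\) is pregaussian for all \(P\in\mathcal P\) if the logarithm of the number of its traces on grids of order \(N\) is \(O(N^{1/2}/(\log N)^\gamma)\) with \(\gamma>k\). For product laws on \(k\ge5\) coordinates, no \(\gamma<k\) suffices.

## 1. Introduction

Let \(X=X_1\times\dots\times X_d\) be a product of standard Borel spaces, and let \(\mathcal C\) be a non-empty class of measurable subsets of \(X\). For a law \(P\) on \(X\), let \(W_P\) be the centered Gaussian process with covariance \(P(A\cap B)\). Put
\[
G_P(A):=W_P(A)-P(A)W_P(X),\qquad \rho_P(A,B):=P(A\triangle B)^{1/2}.
\]
The class \(\mathcal C\) is *\(P\)-pregaussian* if \(G_P\) has a version with bounded, \(\rho_P\)-uniformly continuous sample functions on \(\mathcal C\). Hölder continuity will also refer to \(\rho_P\) and to a suitable version. Each of these properties holds for \(G_P\) exactly when it holds for \(W_P\).

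Write \(x_V:=(x_i)_{i\in V}\). A *model* is a family \(\mathcal P\) of one of the following two kinds.

*Directed models (Bayesian networks).* Sets of parents \(\mathrm{pa}(i)\subset\{1,\dots,i-1\}\) are given. The family \(\mathcal P\) consists of all laws \(\prod_i K_i(x_{\mathrm{pa}(i)},dx_i)\), where the \(K_i\) are Markov kernels. The number of factors is \(k:=d\). Two coordinates are *adjacent* if one is a parent of the other.

*Undirected (hierarchical) models.* Sets \(V_1,\dots,V_k\) with union \(\{1,\dots,d\}\) are given. The family \(\mathcal P\) consists of all laws having a density \(\prod_v\psi_v(x_{V_v})\), with \(0\le\psi_v<\infty\) measurable, with respect to some product law on \(X\). Two coordinates are *adjacent* if some \(V_v\) contains both. The point masses of any \(P\in\mathcal P\) factor in the same way. Conversely, a purely atomic law whose point masses so factor belongs to \(\mathcal P\).

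Examples are all laws, product laws, Markov chains, and Gibbs laws on any finite graph.

The *traces* of \(\mathcal C\) on a finite set \(F\) are the sets \(C\cap F\), \(C\in\mathcal C\). If every subset of \(F\) is a trace, \(F\) is *shattered*. If the shattered sets have bounded size, \(\mathcal C\) is a Vapnik-Chervonenkis (VC) class.

For real \(N\ge1\), call \(F\) *\(N\)-heavy* if some \(Q\in\mathcal P\) has \(Q\{x\}\ge1/N\) for all \(x\in F\). Let \(D(N)\) be the largest size of a shattered \(N\)-heavy set. Let \(L(N)\) be the logarithm of the largest number of traces on an \(N\)-heavy set. Such a set has at most \(N\) points, so Sauer's lemma [15] gives
\[
L(N)\le D(N)\log(N+1).\tag{1}
\]

Let \(M_P(\varepsilon)\) be the largest number of sets in \(\mathcal C\) with \(P(A\triangle B)\ge\varepsilon\) for each pair. We use three classical facts; see [4] and [12], Chapters 3 and 11.

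**1.1** (Fernique, Landau-Shepp). A centered Gaussian process \(Y\) on a countable set is either almost surely unbounded or satisfies \(E\sup|Y|<\infty\).

**1.2** (Dudley). If \(\int_0^1(\log M_P(\delta^2))^{1/2}d\delta<\infty\), then \(\mathcal C\) is \(P\)-pregaussian. If \(\log M_P(\varepsilon)=O(\varepsilon^{-r})\) with \(0<r<1\), then \(G_P\) is Hölder continuous of order \(1-r\).

**1.3** (Sudakov). If \(\rho_P(C_i,C_j)\ge\delta\) for \(1\le i<j\le M\), then \(\delta(\log M)^{1/2}\le c\,E\max_iW_P(C_i)\), with \(c\) an absolute constant.

Section 2 extends the theorem of [6] to models. Section 3 proves an entropy inequality, on which the converse in Section 4 rests. Section 5 gives the examples showing sharpness.

## 2. Gaussian boundedness over a model forces \(D(N)=O(N^{1/2})\)

**2.1. Theorem.** *Let \(\mathcal P\) be a directed or undirected model, and suppose \(\sup_N D(N)/N^{1/2}=\infty\). Then for some purely atomic \(P\in\mathcal P\), the process \(G_P\) is almost surely unbounded on a countable subclass of \(\mathcal C\).*

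The theorem follows from the next two lemmas, on taking \(\beta=1/2\) in the second and single points as the sets \(S_i\) in the first. The first uses independence on disjoint sets, as does [6].

**2.2. Lemma.** *Let \(P\) be a law. Suppose that for each \(K\) there are disjoint measurable sets \(S_1,\dots,S_n\), with union \(S\) and \(\sum_iP(S_i)^{1/2}\ge K\), such that every union of some of the \(S_i\) equals \(C\cap S\) for some \(C\in\mathcal C\). Then \(G_P\) is almost surely unbounded on a countable \(\mathcal D\subset\mathcal C\).*

**Proof.** For each \(K=1,2,\dots\) and each such union, put one corresponding set \(C\) in \(\mathcal D\). For fixed \(K\), let \(C^*\) correspond to the union of those \(S_i\) with \(W_P(S_i)>0\). Given the \(W_P(S_i)\), the variable \(W_P(C^*\setminus S)\) has mean 0. Hence
\[
EW_P(C^*)=\sum_iEW_P(S_i)^+\ge K/(2\pi)^{1/2}.
\]
Now apply 1.1. ∎

The second lemma replaces the varying laws in the definition of \(D\) by a single law. Ordinary mixtures will not do, since models need not be convex. Fix \(0<\beta\le1\), and define the *score*
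\[
\sigma(Q,F):=|F|\min_{x\in F}Q\{x\}^\beta,\qquad \sigma(Q,\emptyset):=0.
\]

**2.3. Lemma.** *If \(D(N)/N^\beta\) is unbounded, there are a purely atomic \(P\in\mathcal P\) and shattered sets \(F_m\) with \(\sigma(P,F_m)\to\infty\).*

**Proof.** Call \((Q,F)\) a pair if \(Q\in\mathcal P\) and \(F\) is shattered. The scores of pairs are unbounded. It suffices to find pairs \((Q_m,F_m)\) with scores at least \(m2^{md}\), and a purely atomic \(P\in\mathcal P\), such that
\[
P\{x\}\ge2^{-md}Q_m\{x\},\qquad x\in F_m.\tag{2}
\]

Suppose first that \(\mathcal P\) is directed. Take any pairs with these scores, and let \(K_{m,i}\) be the kernels of \(Q_m\). Move all the mass of \(K_{m,i}(w,\cdot)\) lying outside the \(i\)-th projection of \(F_m\) to one fixed point. This does not decrease \(Q_m\{x\}\) for \(x\in F_m\). The kernels \(K_i:=\sum_m2^{-m}K_{m,i}\) then define a purely atomic \(P\in\mathcal P\) satisfying (2).

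Now let \(\mathcal P\) be undirected. Choose a maximal \(J\subset\{1,\dots,d\}\) such that, for some \(y\), the pairs with \(F\subset\{x:x_J=y\}\) have unbounded scores. The empty set has this property and the full set does not.

For \(i\notin J\) and \(b\in X_i\), the pairs with \(F\subset\{x:x_J=y,\ x_i=b\}\) have bounded scores, by maximality. Also
\[
\sigma(Q,F\cup F')\le\sigma(Q,F)+\sigma(Q,F').
\]
So the scores remain unbounded if finitely many values are forbidden in each coordinate outside \(J\).

We can therefore choose the pairs \((Q_m,F_m)\) recursively, with the required scores and with \(F_m\subset\{x_J=y\}\), so that for each \(i\notin J\) the projections \(B_{m,i}\) of the \(F_m\) on \(X_i\) are disjoint. For \(i\in J\) put \(B_{m,i}:=\{y_i\}\). Condition \(Q_m\) on the finite box \(\prod_iB_{m,i}\). The new law is in \(\mathcal P\), and the score does not decrease.

Let \(U_1,\dots,U_r\) be the connected components of the adjacency graph restricted to the complement of \(J\). Each non-empty \(V_v\setminus J\) lies in one component. Thus
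\[
Q_m=\delta_y\times Q_{m,1}\times\dots\times Q_{m,r},
\]
where \(Q_{m,c}\) is a law on the coordinates in \(U_c\). The point masses of \(2^{-m}Q_{m,c}\) can be written as \(\prod_v\psi_{m,v}(x_{V_v\setminus J})\). Here \(v\) ranges over the indices with \(\emptyset\ne V_v\setminus J\subset U_c\), and \(\psi_{m,v}\) vanishes unless each of its arguments \(x_i\) lies in \(B_{m,i}\).

A product \(\prod_v\psi_{m(v),v}\) vanishes unless \(m(v)=m(v')\) whenever \(V_v\) and \(V_{v'}\) meet outside \(J\). Since \(U_c\) is connected, it vanishes unless \(m(v)\) is constant. So the law \(R_c:=\sum_m2^{-m}Q_{m,c}\) has point masses \(\prod_v\sum_m\psi_{m,v}\). Hence \(P:=\delta_y\times R_1\times\dots\times R_r\) belongs to \(\mathcal P\), and it satisfies (2). ∎

For \(d=1\) the model contains all laws, and a class which is not VC has \(D(N)=\lfloor N\rfloor\). Restricting to a countable union of shattered sets, we recover Theorem 2.1 of [6]. We next determine the models for which that theorem holds with its hypothesis unchanged. Let \(a\) be the largest number of pairwise non-adjacent coordinates.

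**2.4. Proposition.** *If \(\mathcal C\) is not VC, then \(D(n^a)\ge n\) for all \(n\). Thus for \(a=1\) the conclusion of Theorem 2.1 holds for every class which is not VC. If \(a\ge2\) and all \(X_i\) are infinite, there is a class which is not VC, has \(D(N)\le N^{1/a}\), and on which \(G_P\) is bounded for all \(P\in\mathcal P\).*

**Proof.** A function on \(n^2\) points is constant or one-to-one on some \(n\) of them. Applying this to each coordinate in turn, we find a shattered \(n\)-point set \(F\) on which every coordinate is constant or one-to-one. Let \(U\) be the set of non-constant coordinates.

In the undirected case, consider the set of \(x\) such that each \(x_{V_v}\) lies in the corresponding projection of \(F\). It has \(n^r\) points, where \(r\le a\) is the number of components of \(U\). Its uniform law is in \(\mathcal P\).

In the directed case, let \(K_i\) be the conditional law of \(x_i\) given \(x_{\mathrm{pa}(i)}\), for \(x\) uniform on \(F\). It is a unit mass unless \(i\in U\) has no parent in \(U\), in which case it is uniform on \(n\) points. Such \(i\) are pairwise non-adjacent. In both cases \(F\) is \(n^a\)-heavy.

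For the last assertion, let \(I\) be a set of \(a\) pairwise non-adjacent coordinates. Take points \(x^1,x^2,\dots\) which agree outside \(I\) and differ pairwise in every coordinate in \(I\). Let \(\mathcal C\) consist of all finite sets of these points. For \(P\in\mathcal P\), the factorization gives \(P\{x^t\}\le\prod_{i\in I}p_i(t)\), where \(\sum_tp_i(t)\le1\) for each \(i\). By Hölder's inequality, \(\sum_tP\{x^t\}^{1/a}\le1\). Hence \(D(N)\le N^{1/a}\) and \(E\sum_t|W_P\{x^t\}|\le1\). ∎

For example, on any finite product the law in [6] can be chosen to have only two-coordinate interactions.

## 3. How much entropy can a sample from a product law have?

Let \(\mu=\mu_1\times\dots\times\mu_k\) be a product law. Let \(\Theta\) be a random variable with finitely many values. For each value \(\theta\), let \(f_\theta\) be a measurable function on the product space with values in a finite set. Call \(f_\Theta(z)\) the *label* of \(z\).

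For a finite set \(Z\), let \(h(Z)\) be the Shannon entropy of the labels of its points. Then \(h\) is increasing and subadditive. We write \(H\) and \(I\) for entropy and mutual information; see [3] for their properties.

Let \(S_n\) consist of \(n\) independent points with a common law. Since conditioning reduces entropy,
\[
n\mapsto Eh(S_n)\ \text{ is non-decreasing and concave, and vanishes at }0.\tag{3}
\]
For \(\mathbf n=(n_1,\dots,n_k)\), let \(\Gamma_{\mathbf n}\) be the Cartesian product of independent samples of sizes \(n_i\) from the \(\mu_i\).

**3.1. Theorem.** *If \(N=2^j\) and \(S_N\) is sampled from \(\mu\), then*
\[
Eh(S_N)\le2^{k-1}\sum_{\mathbf n}Eh(\Gamma_{\mathbf n}).
\]
*The sum is over the \(k\)-tuples of powers of 2 with product \(N\), of which there are at most \((j+1)^{k-1}\).*

**Proof.** For \(k=1\) there is nothing to prove. Let \(k=2\). All random points are taken independent of \(\Theta\). All entropies are conditional on the positions of the points, and averaged over them. Each such entropy therefore depends only on the joint law of the points whose labels appear in it.

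A *row of length \(s\)* consists of points \((x,y_1),\dots,(x,y_s)\), where \(x\) has law \(\mu_1\), the \(y_l\) have law \(\mu_2\), and all are independent. Let \(R(n,s)\) be the entropy of the labels of \(n\) independent rows. Put \(g(m,s):=Eh(\Gamma_{(m,s)})\). Then \(R(N,1)=Eh(S_N)\) and \(R(1,N)=g(1,N)\).

Fix \(s\). Let \(\mathcal R\) be the labels of \(p\) rows of length \(2s\) and \(2q\) rows of length \(s\), all independent. Let \(u(p,q):=H(\mathcal R)\). Let \(A,B\) be the labels of the two halves of a further independent row of length \(2s\). Let \(B'\) be those of a further independent row of length \(s\). Since \(H(B'\mid\mathcal R)=H(B\mid\mathcal R)\),
\[
\begin{aligned}
u(p,q+1)-u(p+1,q)&=H(A,B'\mid\mathcal R)-H(A,B\mid\mathcal R)\\
&\le I(A;B\mid\mathcal R)=:\iota(p,q).
\end{aligned}
\]
Summing along \(p+q=n-1\) gives
\[
R(2n,s)-R(n,2s)\le\sum_{p+q=n-1}\iota(p,q).\tag{4}
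\]

We claim that for all \(q\) and \(m\),
\[
\sum_{p<m}\iota(p,q)\le g(m,s).\tag{5}
\]
Take \(2q\) rows of length \(s\), with labels \(\mathcal R_0\). Take also \(m\) rows of length \(2s\), with first coordinates \(x_i\) and labels \((A_i,B_i)\), all the rows being independent. Put
\[
\mathcal R_p:=(\mathcal R_0,A_1,B_1,\dots,A_p,B_p).
\]
Draw new independent points \(y_1^*,\dots,y_s^*\) from \(\mu_2\). Let \(T_i\) be the labels of the points \((x_i,y_l^*)\), \(l\le s\), and let \(T:=(T_1,\dots,T_m)\). Then \(H(T)=g(m,s)\).

The points underlying \((\mathcal R_p,A_{p+1},T_{p+1})\) have the same joint law as those underlying \((\mathcal R_p,A_{p+1},B_{p+1})\). Therefore
\[
\begin{aligned}
\iota(p,q)&=I(A_{p+1};T_{p+1}\mid\mathcal R_p)\le I(A_{p+1},B_{p+1};T\mid\mathcal R_p)\\
&=H(T\mid\mathcal R_p)-H(T\mid\mathcal R_{p+1}).
\end{aligned}
\]
Summing over \(p\) proves (5).

Let \(\bar R(m,s):=m^{-1}\sum_{n=1}^mR(n,s)\). Since \(R\) is non-decreasing in \(n\) and \(\iota\ge0\), (4) and (5) give
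\[
\bar R(2m,s)\le m^{-1}\sum_{n=1}^mR(2n,s)\le\bar R(m,2s)+g(m,s).
\]
Apply this with \(s=1,2,4,\dots,N/2\) and \(m=N/(2s)\). As \(g\) is non-decreasing in \(m\), we obtain
\[
\bar R(N,1)\le\sum_{i=0}^jg(2^{j-i},2^i).
\]
By (3), \(R(n,1)\ge(n/N)R(N,1)\) for \(n\le N\). So \(\bar R(N,1)\ge R(N,1)/2\), which proves the case \(k=2\).

For \(k>2\), apply this case to the two factors \(\mu':=\mu_1\times\dots\times\mu_{k-1}\) and \(\mu_k\). In a term \(g(m,s)\), fix the sample \(y_1,\dots,y_s\) from \(\mu_k\). What remains is the entropy of \(m\) independent points with law \(\mu'\), for the labels \(x\mapsto(f_\Theta(x,y_l))_{l\le s}\). Apply the induction hypothesis to these labels, and integrate over the \(y_l\). ∎

Summing over all dyadic shapes of a given volume is a device familiar from hyperbolic crosses and Smolyak's sparse grids. For undirected models it will be essential that the right side is an average over random grids.

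## 4. A converse theorem for graphical models

In a directed model, a *grid of order* \(n_1\cdots n_d\) is a set
\[
\{x:\ x_i\in\Lambda_i(x_{\mathrm{pa}(i)})\text{ for all }i\},
\]
where each \(\Lambda_i(w)\) is a non-empty set of at most \(n_i\) points. With no parents this is a Cartesian product. Let \(L_0(N)\) be the logarithm of the largest number of traces on a grid of order at most \(N\). Such a grid is \(N\)-heavy: use kernels uniform on the finitely many sets \(\Lambda_i(w)\) that occur. So \(L_0\le L\).

**4.1. Theorem.** *Let \(\mathcal P\) be a model with \(k\) factors. Then \(\mathcal C\) is \(P\)-pregaussian for every \(P\in\mathcal P\) if either*

(a) *\(D(N)=O(N^{1/2}/(\log N)^\gamma)\) for some \(\gamma>k+2\); or*

(b) *\(\mathcal P\) is directed and \(\sum_{j\ge1}j^{k-1}2^{-j/2}L_0(2^j)<\infty\).*

By (1), part (b) shows that \(\gamma>k+1\) is enough in (a) for directed models.

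In the next two lemmas \(C_1,\dots,C_M\in\mathcal C\), the variable \(\Theta\) is uniform on \(\{1,\dots,M\}\), and \(f_\theta:=1_{C_\theta}\). Write \(h_N(P):=Eh(S_N)\) for a sample from \(P\). The first lemma is a form of the prediction arguments of Haussler [8] and of Haussler, Kearns and Schapire [9].

**4.2. Lemma.** *Let \(B>0\). If \(h_N(P)\le B\) and \(P(C_i\triangle C_l)\ge2B/N\) for \(i\ne l\), then \(\log M\le2B+\log4\).*

**Proof.** Let \(\Theta'\) be a conditionally independent copy of \(\Theta\), given the labelled sample. Let \(q\) be the conditional probability that a new point with law \(P\) has label 1, given its position and the labelled sample. Using \(-\log q\ge1-q\) and (3),
\[
\begin{aligned}
EP(C_\Theta\triangle C_{\Theta'})&=2Eq(1-q)\le E[-q\log q-(1-q)\log(1-q)]\\
&=h_{N+1}(P)-h_N(P)\le B/N.
\end{aligned}
\]
So \(\Pr(\Theta\ne\Theta')\le1/2\). The entropy of \(\Theta\) given the labelled sample equals \(\log M-h_N(P)\). By Fano's inequality it is at most \(\log2+\frac12\log M\). ∎

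**4.3. Lemma.** *Let \(P\in\mathcal P\) and \(N=2^j\). If \(\mathcal P\) is directed, then*
\[
h_N(P)\le2^{k-1}(j+1)^{k-1}L_0(N).
\]
*If \(\mathcal P\) is undirected, let \(\varphi\ge0\) be non-decreasing and concave on \([0,\infty)\), with \(L\le\varphi\) on \([1,\infty)\). Then, with \(c_k\) depending only on \(k\),*
\[
h_N(P)\le c_k(j+1)^k(1+\varphi(N)).
\]

**Proof.** In the directed case there are measurable maps \(\phi_i\) such that \(\phi_i(w,u)\) has law \(K_i(w,\cdot)\) when \(u\) is uniform on \([0,1]\) ([11], Lemma 3.22). The equations \(x_i=\phi_i(x_{\mathrm{pa}(i)},u_i)\) define a map \(\Phi:[0,1]^d\to X\) taking Lebesgue measure to \(P\). It takes any product of sets of sizes \(n_i\) into a grid of order \(\prod n_i\). Apply Theorem 3.1 to the functions \(f_\theta\circ\Phi\). Each term in the sum is at most \(L_0(N)\).

The undirected case takes three steps.

*Step 1: finite support.* Let \(P\) have density \(\psi=\prod_v\psi_v\) with respect to a product law \(\mu\). Let \(\mu^{(n)}\) be the product of the empirical measures of independent samples of size \(n\) from the marginals of \(\mu\).

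For integrable \(g\), \(\int g\,d\mu^{(n)}\to\int g\,d\mu\) in mean. Indeed, the variance is \(O(1/n)\) for bounded \(g\), and the general case follows by truncation since \(E\mu^{(n)}=\mu\). The measures \(\psi\mu^{(n)}\), when non-zero, normalize to finitely supported laws in \(\mathcal P\). They approximate \(P\) on the finite algebra generated by \(C_1,\dots,C_M\). As \(h_N(P)\) is a polynomial in the masses of the atoms of this algebra, we may assume that \(P\) has finite support.

*Step 2: few values in each factor.* Put \(m:=N^2\). Draw \(w_1,\dots,w_m\) independently from the law of \(x_{V_1}\), and let
\[
P':=m^{-1}\sum_{i=1}^mP(\,\cdot\mid x_{V_1}=w_i).
\]
This is \(P\) multiplied by a function of \(x_{V_1}\), so \(P'\in\mathcal P\).

Generate \(N\) points from \(P'\) by first choosing \(N\) indices \(i\). With probability at least \(1/2\) the indices are distinct. Given this event, and averaging over the \(w_i\), the points are independent with law \(P\). Hence some realization has \(h_N(P')\ge h_N(P)/2\).

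Repeat this for \(V_2,\dots,V_k\); the support can only shrink. At the cost of a factor \(2^k\), we may thus assume that each \(x_{V_v}\) takes at most \(m\) values on the support of \(P\). The \(x_{V_v}\) together determine \(x\). Numbering their values identifies the support with a subset of \(\Omega:=\{1,\dots,m\}^k\). Conditioning \(P\) on a Cartesian product in \(\Omega\) of positive mass gives a law in \(\mathcal P\).

*Step 3: levels of mass.* We partition the support and use the subadditivity of \(h\). The points of mass greater than \(1/N\) form an \(N\)-heavy set, and contribute at most \(\varphi(N)\) to \(h_N(P)\). The points of mass at most \(1/(Nm^k)\) receive at most one sample point on average, and contribute at most \(\log2\). The other points lie in the \(2kj\) sets
\[
Z_l:=\{x:\ 2^{-l-1}<P\{x\}\le2^{-l}\},\qquad j\le l<j+2kj.
\]
Fix \(l\). Then \(Z\mapsto h(Z\cap Z_l)\) is the entropy function of the labels \(f_\Theta1_{Z_l}\) on \(\Omega\), so (3) and Theorem 3.1 apply to it.

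Let \(\Pi\) be a Poisson process with intensity \(NP\), and let \(\nu\) be its number of points, counted with multiplicity. We have
\[
E\min(\nu/N,1)=1-E|\nu-N|/(2N)\ge1/2.
\]
So by (3), \(Eh(S_N\cap Z_l)\le2Eh(\Pi\cap Z_l)\).

We can enlarge \(\Pi\cap Z_l\) to a Poisson process with intensity \(N2^{-l}\) at every point of \(\Omega\). Its mean number of points is \(N':=N2^{-l}m^k\), a power of 2 between 2 and \(2^{2kj}\). By (3) and Jensen's inequality, replacing it by \(N'\) independent uniform points of \(\Omega\) does not decrease the mean entropy. Theorem 3.1 now gives
\[
Eh(S_N\cap Z_l)\le2^k\sum_{\mathbf n}Eh(\Gamma_{\mathbf n}\cap Z_l).
\]
Here the grids are sampled from the uniform law on \(\Omega\), \(\prod n_v=N'\), and there are at most \((2kj+1)^{k-1}\) terms.

A given point lies in \(\Gamma=\Gamma_{\mathbf n}\) with probability at most \(N'/m^k\). So \(EP(\Gamma)\le N2^{-l}\). If \(\Gamma\cap Z_l\) is not empty, the law \(P(\cdot\mid\Gamma)\) shows that it is \(2^{l+1}P(\Gamma)\)-heavy. Therefore
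\[
Eh(\Gamma\cap Z_l)\le E\varphi(2^{l+1}P(\Gamma))\le\varphi(2N)\le2\varphi(N).
\]
Summing over \(\mathbf n\) and \(l\) proves the lemma. ∎

**Proof of Theorem 4.1.** Lemma 4.3 gives numbers \(B_j\ge1\), not depending on \(P\) or on \(C_1,\dots,C_M\), such that
\[
h_{2^j}(P)\le B_j,\qquad\sum_j2^{-j/2}B_j<\infty.
\]
This is immediate in case (b), which includes the directed case of (a). In the undirected case of (a), use (1) and take
\[
\varphi(t):=K(t+t_0)^{1/2}(\log(t+t_0))^{1-\gamma}
\]
with \(t_0\), and then \(K\), large enough.

Put \(\delta_j:=(2B_j/2^j)^{1/2}\). By Lemma 4.2,
\[
\log M_P(\delta_j^2)\le4B_j.\tag{6}
\]
Since \(\delta_0>1\) and \(\delta_j\to0\), each \(\delta\in(0,1]\) satisfies \(\delta_{j+1}\le\delta<\delta_j\) for some \(j\). Hence
\[
\int_0^1(\log M_P(\delta^2))^{1/2}d\delta\le\sum_j2\delta_jB_{j+1}^{1/2}\le2^{1/2}\sum_j2^{-j/2}(B_j+B_{j+1})<\infty.
\]
Now apply 1.2. ∎

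For Hölder continuity we obtain a necessary and sufficient condition.

**4.4. Theorem.** *Let \(\mathcal P\) be a model, let \(0<\tau<1\), and put \(\beta:=(1-\tau)/(2-\tau)\). If \(G_P\) is Hölder continuous of order \(\tau\) on \(\mathcal C\) for every \(P\in\mathcal P\), then \(D(N)=O(N^\beta)\). Conversely, this continuity holds if \(D(N)=O(N^\alpha)\) for some \(\alpha<\beta\). Thus a common positive order exists if and only if \(D(N)=O(N^\alpha)\) for some \(\alpha<1/2\).*

**Proof.** If \(D(N)=O(N^\alpha)\) with \(\alpha<\beta\), then (1) and Lemma 4.3 allow \(B_j=K2^{\beta j}\) in (6). So \(\log M_P(\varepsilon)=O(\varepsilon^{-\beta/(1-\beta)})\). Since \(\beta/(1-\beta)=1-\tau\), 1.2 applies.

Now assume the continuity, and suppose \(D(N)/N^\beta\) is unbounded. Take \(P\) and \(F_m\) from Lemma 2.3, and a countable \(\mathcal D\subset\mathcal C\) shattering every \(F_m\). By 1.1, the Hölder seminorm of \(W_P\) on \(\mathcal D\) has finite mean. By 1.3, each ball of radius \(\delta\) in \(\mathcal D\) is then covered by at most \(\exp(K\delta^{2\tau-2})\) balls of radius \(\delta/2\). Iterate from \(\delta=1\). It follows that a subfamily of \(\mathcal D\) with \(P(A\triangle B)\ge\varepsilon\) for each pair has at most \(\exp(K'\varepsilon^{\tau-1})\) members.

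Let \(n:=|F_m|\) and \(p:=\min_{x\in F_m}P\{x\}\). By Hoeffding's inequality and greedy selection, there are at least \(e^{n/8}\) subsets of \(F_m\) which differ pairwise in at least \(n/4\) points. Thus \(n/8\le K'(np/4)^{\tau-1}\). This bounds \(np^\beta=\sigma(P,F_m)\), a contradiction. ∎

By Proposition 2.4, if no three coordinates are pairwise non-adjacent, a common positive Hölder order exists exactly for VC classes. For every other model with infinite \(X_i\), it also exists for some class which is not VC.

When \(\mathcal P\) contains all laws, the converse to [6] is due to Dudley [5]. The criteria of Giné and Zinn [7] and of Rudelson and Vershynin [14] treat classes of functions, again over all laws.

The closest earlier work on restricted families concerns product laws. Coregliano and Malliaris [2] showed that packing numbers are bounded uniformly over product laws exactly when the shattered subsets of axis-parallel lines have bounded size; see also [1]. Holzman, Moran and Shlimovich [10], extending Livni and Mansour [13], characterized uniform estimability by the same condition, using traces on random grids. That condition does not decide whether \(G_P\) is bounded, since both classes in Proposition 5.1 below satisfy it.

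Theorem 4.1 does give a criterion by sections for product laws. Suppose the shattered subsets of axis-parallel \(r\)-dimensional sections have bounded size. A grid of order \(N\) is covered by at most \(N^{1-r/d}\) such sections, so \(L_0(N)=O(N^{1-r/d}\log N)\). Thus \(\mathcal C\) is pregaussian for all product laws if \(r>d/2\).

Theorem 2.1 gives a necessary condition for the Donsker property over a model, but Theorem 4.1 concerns only \(G_P\). As in an example of [10], take all finite subsets of \([0,1]^3\) whose points differ pairwise in every coordinate. For product laws \(D(N)\le N^{1/3}\), yet a sample from Lebesgue measure almost surely belongs to the class.

## 5. Can the two thresholds be brought together?

In this section \(\mathcal P\) consists of the product laws on \(\mathbb N^k\). We first show that \(N^{1/2}\) is the right order in Theorem 2.1, and that no condition on \(D\) alone characterizes boundedness. A *matching* is a finite subset of \(\mathbb N^2\) with at most one point in each row and column.

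**5.1. Proposition.** *For \(k=2\), the class of finite subsets of the diagonal and the class of matchings both have \(D(N)=\lfloor N^{1/2}\rfloor\). On the first class, \(G_P\) is bounded for every product law. On the second, it is almost surely unbounded for some product law.*

**Proof.** For a matching \(F\) and a product law \(P\), the Cauchy-Schwarz inequality gives \(\sum_{x\in F}P\{x\}^{1/2}\le1\). This proves the boundedness and the upper bound for \(D\). Uniform marginals give the lower bound.

Take disjoint sets \(B_m\subset\mathbb N\) of even sizes \(n_m\). Let \(\mu\) give mass \(2^{-m}/n_m\) to each point of \(B_m\), and let \(P:=\mu\times\mu\). Go through half the rows of \(B_m^2\). In each, choose the point with the largest value of \(W_P\) among the columns not yet used.

Each choice is among at least \(n_m/2\) independent normal variables with standard deviation \(2^{-m}/n_m\). The resulting matching \(F\) has \(EW_P(F)\ge c2^{-m}(\log(n_m/2))^{1/2}\), with \(c>0\). Let \(n_m\) grow fast enough and apply 1.1. ∎

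Theorem 4.1(b) applies if \(L_0(N)=O(N^{1/2}/(\log N)^\gamma)\) with \(\gamma>k\). For \(k\ge5\) this exponent is exact.

**5.2. Theorem.** *Let \(k\ge5\) and \(0<\gamma<k\). There are a countable class \(\mathcal C\) with \(L_0(N)=O(N^{1/2}/(\log N)^\gamma)\) and a product law \(P\) on \(\mathbb N^k\) such that \(G_P\) is almost surely unbounded on \(\mathcal C\).*

**Proof.** Put \(\omega(N):=N^{1/2}/(\log2N)^\gamma\). The letter \(K\) denotes constants depending only on \(k\) and \(\gamma\). Let \(t\) be a large multiple of 4 and let \(T:=5t/4\). Let \(\lambda\) be the uniform law on the cube \(\{1,\dots,2^T\}^k\).

A *shape* is a vector \(s=(s_1,\dots,s_k)\) of powers of 2 in \([2^t,2^T]\). Cutting the \(i\)-th side into \(s_i\) equal intervals gives \(|s|:=\prod s_i\) *cells* of shape \(s\). Select each cell of each shape independently, with probability \(p_s:=t^{-\gamma}|s|^{-1/2}\). For a selected cell \(R\), let \(R^\circ\) be the part covered by no other selected cell. Let \(\mathcal C_t\) consist of all unions of the disjoint sets \(R^\circ\).

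With sums over the selected cells, put
\[
Y:=\sum\lambda(R^\circ)^{1/2},\qquad Y':=\sum\lambda(R)^{1/2}.
\]
The number \(\eta:=\sum_sp_s\) decreases exponentially in \(t\). We have \(\operatorname{var}Y'\le\eta\) and
\[
w_t:=EY'=(1+t/4)^kt^{-\gamma}\to\infty.
\]
Given that \(R\) is selected, each of its points lies in another selected cell with probability at most \(\eta\). Since \(\lambda(R^\circ)^{1/2}\ge\lambda(R^\circ)/\lambda(R)^{1/2}\), it follows that \(E(Y'-Y)\le\eta w_t\). So \(Y\ge w_t/2\) with probability tending to 1.

For a grid \(\Gamma\) in the cube, let \(\nu(\Gamma)\) be the number of selected cells meeting it. There are at most \(2^{\nu(\Gamma)}\) traces of \(\mathcal C_t\) on \(\Gamma\). We claim that, with probability tending to 1,
\[
\nu(\Gamma)\le K\omega(|\Gamma|)\quad\text{for all grids }\Gamma.\tag{7}
\]
Let \(\Gamma\) have side lengths \(a_1\ge\dots\ge a_k\), in some order, and put \(N:=|\Gamma|\). It meets at most \(\prod_i\min(a_i,s_i)\) cells of shape \(s\), with the coordinates ordered accordingly. Summing geometric series in each \(s_i\) gives
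\[
E\nu(\Gamma)\le Kt^{-\gamma}\prod_i\min(a_i^{1/2},\,a_i2^{-t/2}).\tag{8}
\]
Chernoff's bound gives \(\Pr(\nu(\Gamma)\ge u)\le(eE\nu(\Gamma)/u)^u\). There are at most \(2^{kTa}\) grids with longest side \(a\). So an estimate which fails for each grid with probability at most \(2^{-(k+1)Ta_1}\) holds for all of them with probability tending to 1.

Suppose first that \(Ta_1\le\omega(N)\). Since \(\log2N\le Kt\), (8) gives \(E\nu(\Gamma)\le K\omega(N)\). Taking \(u\) to be a large multiple of \(\omega(N)\) proves (7) for these grids.

Suppose next that \(Ta_1>\omega(N)\). Then \(N\le a_1^2t^K\), so \(a_2\cdots a_k\le2^Tt^K\). By (8), for large \(t\),
\[
E\nu(\Gamma)\le Kt^K2^{3T/2-(k-1)t/2}\le2^{-t/10},
\]
because \(k\ge5\). Taking \(u=13(k+1)a_1\), we get \(\nu(\Gamma)\le Ka_1\) for all these grids, with probability tending to 1.

Call a grid a *plane* if it has two full sides and its other sides are single points. For a plane, (8) gives \(E\nu\le K2^{T-(k-2)t/2}\le K2^{-t/4}\). There are at most \(k^22^{kT}\) planes. So with probability tending to 1, every plane has \(\nu\le K\).

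A grid \(\Gamma\) is covered by \(b:=a_3\cdots a_k\) planes. In the second case we therefore have \(\nu(\Gamma)\le Kz\), where \(z:=\min(a_1,b)\). As \(a_2\ge b^{1/(k-2)}\),
\[
N=a_1a_2b\ge z^{2+1/(k-2)}.
\]
Hence \(z\le K\omega(N)\), and (7) is proved.

For \(m=1,2,\dots\), choose \(t_m\) and a selection satisfying (7) and \(Y\ge m2^{mk}\). Realize the corresponding cube as \(B_m^k\), where the \(B_m\subset\mathbb N\) are disjoint. Let \(\mathcal C:=\bigcup_m\mathcal C_{t_m}\).

A grid with at most \(N\) points meets at most \(N\) of the cubes, each in a grid. So it has at most \(1+N\exp(K\max_{n\le N}\omega(n))\) traces, and \(L_0(N)=O(\omega(N))\).

Finally, let \(\mu\) spread mass \(2^{-m}\) uniformly on each \(B_m\), and let \(P:=\mu^k\). In the \(m\)-th cube, \(\sum P(R^\circ)^{1/2}=2^{-mk/2}Y\ge m\). Lemma 2.2 now applies. ∎

The case \(\gamma=k\) is left open, as is the best exponent in Theorem 4.1(a).
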